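# A short proof of posterior ratio consistency for networks learned from interventional data

Claude

*Autonomous unpublished manuscript*

## Summary

Experiments can separate directed acyclic graphs that observational data leave tied. Castelletti & Peluso (2024) proposed a marginal likelihood for Gaussian data collected partly under intervention. Their main result says that the posterior selects the true interventional Markov equivalence class, whichever kind of data predominates. We give an elementary proof. Once the samples are pooled, the Bayes factor between any two observationally equivalent graphs involves only two regressions of the intervened node. One expansion then gives the rates in all three sampling regimes, and one convexity argument gives their sign. The rates are exact. They confirm the orders of convergence originally reported but correct the displayed bounds, which fail on two-node examples. We also prove consistency against every other graph, for any conservative family of targets and sample sizes diverging at arbitrary relative speeds.

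*Some key words*: Bayes factor; Directed acyclic graph; Faithfulness; Intervention; Posterior ratio consistency; Score equivalence.

## 1. Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Interventions refine the equivalence classes (Hauser & Bühlmann, 2012). A Bayesian method should treat the members of a refined class alike and concentrate on the true class, even when one type of sample is much scarcer than the other.

Castelletti & Peluso (2024) address both requirements for Gaussian models, using the priors of Geiger & Heckerman (2002). Their Proposition 1 gives score equivalence. Their Propositions 2–4, which together form the main theorem, give posterior ratio consistency and its rate after intervention on a node, as the observational fraction tends to one, to zero or to an interior value. The argument joins two graphs by the covered edge reversals of Chickering (1995) and studies each reversal through the eigenvalues of a matrix comparing two covariances. It also needs an interventional version of Chickering's theorem. Mascaro & Castelletti (2023) use reversals in the same way to prove score equivalence under general interventions.

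Two other asymptotic results are close. Hauser & Bühlmann (2015) prove consistency of the Bayesian information criterion under faithfulness, when each experiment receives a positive fraction of the sample. Lungu et al. (2026) treat two variables, a deterministic intervention and general smooth priors in the balanced regime. They compute the exact exponents and show that these are positive and concave in the observational fraction. Our Lemma 3 is a multivariate counterpart of that finding. Our Lemma 1 adapts the characteristic imsets of Hemmecke et al. (2012), which Hollering et al. (2024) extended to interventions.

The present proof has three parts: (i) an identity for set functions gives score equivalence and removes every node but the target from the Bayes factor; (ii) the remaining term gives all three rates, with signs fixed by convexity; (iii) a likelihood bound handles all other competitors. It needs no sequence of reversals, no spectral calculation and no general theorem on model selection.

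Our statement differs from the original in two necessary ways. The three displayed bounds are false as written, so we prove the exact rates in their place. We also assume faithfulness, which the original propositions do not list and without which consistency fails. Section 5 proves both claims. Our comparisons refer to the main text of the authors' manuscript; we have not seen its supplement and use none of its results.

## 2. Background: DAGs, interventions and faithfulness

### 2·1. *Markov equivalence*

Let $\mathcal D$ be a DAG on $V=\{1,\dots,q\}$, with parent sets $\mathrm{pa}_{\mathcal D}(j)$ and families $\mathrm{fa}_{\mathcal D}(j)=\{j\}\cup\mathrm{pa}_{\mathcal D}(j)$. Its Markov equivalence class $[\mathcal D]$ consists of the DAGs with the same skeleton and v-structures (Verma & Pearl, 1990).

For a positive definite matrix $M$ with principal submatrices $M_B$, and $j\notin P$, the residual variance is
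$$M_{j|P}=|M_{P\cup\{j\}}|/|M_P|=M_{jj}-M_{jP}M_P^{-1}M_{Pj}.$$
It is the minimum of $b^\top Mb$ over vectors $b$ supported on $P\cup\{j\}$ with $b_j=1$, and is therefore concave in $M$.

We call $M$ *Markov* to a DAG if every d-separation gives a zero partial covariance. This holds whenever $\mathcal N_q(0,M)$ factorizes according to the DAG (Lauritzen, 1996). If no other partial covariance vanishes, $M$ is *faithful* to the DAG.

### 2·2. *Interventions*

Let $\mathcal I=\{I_1,\dots,I_K\}$ be a family of targets, and call $\tau(j)=\{k:j\notin I_k\}$ the *type* of node $j$. Throughout, $\mathcal I$ is conservative, meaning that no type is empty. Deleting the edges of $\mathcal D$ that point into $I$ gives $\mathcal D^I$. The class $[\mathcal D]_{\mathcal I}$ consists of the $\mathcal D'$ for which $\mathcal D'^I\in[\mathcal D^I]$ for all $I\in\mathcal I$.

The true DAG is $\mathcal D_0$. Experiment $k$ supplies $n_k\ge1$ independent copies of the solution to
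$$X_j=\sum_{i\in\mathrm{pa}_{\mathcal D_0}(j)}\beta_{ij}X_i+\varepsilon_j\quad(j\notin I_k),\qquad X_j=\xi^{(k)}_j\quad(j\in I_k).\tag{1}$$
All noise variables are independent, and $\varepsilon_j\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$. Each $\xi_j^{(k)}$ may have any centred law with finite positive variance. Write $\Sigma^{(k)}$ for the covariance matrix of (1).

*Assumption* 1. (Faithfulness) For every $k$, $\Sigma^{(k)}$ is faithful to $\mathcal D_0^{I_k}$.

This is the assumption of Hauser & Bühlmann (2015). We let $n=\sum_kn_k\to\infty$ with $q$ fixed, each sample being the beginning of an infinite sequence. Passing to subsequences, we may suppose that each $n_k$ either diverges or stays bounded. The symbols $O$ and $o$ hold almost surely, and $O_p$ denotes boundedness in probability.

## 3. Bayesian comparison of Gaussian DAGs

### 3·1. *Marginal likelihood*

Give the precision matrix of the complete model a Wishart prior with $a>q-1$ degrees of freedom and mean $aU^{-1}$. The precision matrix of the variables in $B$ is then Wishart with parameters $a-q+|B|$ and $U_B$. For a data matrix $Y$ with $N$ rows, a ratio of Wishart normalizing constants gives
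$$m(Y_B)=\pi^{-N|B|/2}\frac{|U_B|^{(a-q+|B|)/2}}{|(U+Y^\top Y)_B|^{(a-q+|B|+N)/2}}\prod_{i=1}^{|B|}\frac{\Gamma\{(a-q+i+N)/2\}}{\Gamma\{(a-q+i)/2\}};\tag{2}$$
see Geiger & Heckerman (2002) and Kuipers et al. (2014). Put $s(j,P;Y)=\log m(Y_{P\cup\{j\}})-\log m(Y_P)$.

In the model of Castelletti & Peluso (2024), the regression at each node inherits its prior from a complete DAG in which that node has the same parents. These regressions and the parameters of the intervention laws are independent a priori. The integral defining the marginal likelihood therefore factorizes:
$$\log m(X\mid\mathcal D)=c(X)+\sum_{j=1}^q s\{j,\mathrm{pa}_{\mathcal D}(j);X^{\tau(j)}\}.\tag{3}$$
Here $X^{\tau(j)}$ collects the rows from the experiments in $\tau(j)$. The term $c(X)$ comes from the intervention laws and is the same for all graphs.

Fix a prior on graphs with $p(\mathcal D_0)>0$. Then
$$\frac{p(\mathcal D\mid X)}{p(\mathcal D_0\mid X)}=\frac{p(\mathcal D)}{p(\mathcal D_0)}\,\mathrm{BF},\qquad \mathrm{BF}=\frac{m(X\mid\mathcal D)}{m(X\mid\mathcal D_0)},$$
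so it is enough to study the Bayes factor.

### 3·2. *An identity and an expansion*

**Lemma 1.** *Let $\phi_1,\dots,\phi_q$ be real functions on the subsets of $V$, with $\phi_i=\phi_j$ whenever $\tau(i)=\tau(j)$. Then*
$$\sum_j\big[\phi_j\{\mathrm{fa}_{\mathcal D}(j)\}-\phi_j\{\mathrm{pa}_{\mathcal D}(j)\}\big]$$
*is unchanged when $\mathcal D$ is replaced by any $\mathcal D'\in[\mathcal D]_{\mathcal I}$.*

*Proof.* By Möbius inversion, $\phi_j(B)=\sum_{C\subseteq B}\mu_j(C)$, where $\mu_j$ depends only on $\tau(j)$. The expression becomes the sum of $\mu_j(C)$ over pairs with $j\in C\subseteq\mathrm{fa}_{\mathcal D}(j)$. Call $j$ the head of such a set $C$; by acyclicity it is unique. By symmetry, it suffices to show that $C$ has a head of the same type in $\mathcal D'$.

Choose $I\in\mathcal I$ with $j\notin I$, and let $j'$ be the last element of $C$ in a topological order of $\mathcal D'$. Every other $i\in C$ is adjacent to $j'$ in $\mathcal D^I$. This is clear if $j\in\{i,j'\}$. Otherwise non-adjacency would make $i\to j\leftarrow j'$ a v-structure of $\mathcal D^I$, hence of $\mathcal D'^I$, contrary to the choice of $j'$. As the skeletons agree, $j'$ is the head of $C$ in $\mathcal D'$.

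If $j'\ne j$, the edge between them has opposite directions in $\mathcal D$ and $\mathcal D'$. A target containing just one of its ends would delete it from just one graph. Hence $\tau(j')=\tau(j)$. □

**Lemma 2.** *Let $Y$ collect the $N$ rows from a fixed nonempty set of experiments, and put $R=(U+Y^\top Y)/N$. Uniformly in the sample sizes, $R$ and $R^{-1}$ are $O(1)$, and*
$$-2s(j,P;Y)=N\log R_{j|P}+|P|\log N+c_N+O(1),\tag{4}$$
*where $c_N$ depends only on $N$.*

*Proof.* Share $U$ equally among the experiments. Then $R$ is a convex combination of positive definite matrices, one for each experiment, and the $k$th tends to $\Sigma^{(k)}$ as $n_k\to\infty$. This gives the bounds. With $b=a-q+|P|+1$, formula (2) shows that $\exp s(j,P;Y)$ is a constant multiple of
$$\pi^{-N/2}\,\Gamma\{(N+b)/2\}\,(NR_{j|P})^{-(N+b)/2}\,|NR_P|^{-1/2}.$$
Now use $\log\Gamma\{(N+b)/2\}=\log\Gamma(N/2)+(b/2)\log N+O(1)$. □

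## 4. Theoretical properties

Propositions 1–4 correspond, in order, to those of Castelletti & Peluso (2024). As in that paper, the rates concern graphs observationally equivalent to $\mathcal D_0$. Proposition 5 covers all remaining graphs.

**Proposition 1.** (Score equivalence) *If $\mathcal D\in[\mathcal D_0]_{\mathcal I}$, then $\mathrm{BF}=1$ for every dataset, so the posterior ratio equals the prior ratio.*

*Proof.* Apply Lemma 1 to (3), with $\phi_j(B)=\log m(X_B^{\tau(j)})$. □

For the rates, let $\mathcal I=\{\emptyset,\{u\}\}$. Write $n_{\rm obs},n_{\rm int}$ for the two sample sizes, $\Sigma,\tilde\Sigma$ for the two covariance matrices, and $\alpha_n=n_{\rm obs}/n$. Fix $\mathcal D\in[\mathcal D_0]\setminus[\mathcal D_0]_{\mathcal I}$ and set
$$P=\mathrm{pa}_{\mathcal D}(u),\qquad P_0=\mathrm{pa}_{\mathcal D_0}(u),\qquad h(M)=\log(M_{u|P}/M_{u|P_0}).$$

Only node $u$ is scored on less than the whole sample, so (3) reads
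$$\log m(X\mid\mathcal D)=c(X)+\sum_{j=1}^q s\{j,\mathrm{pa}_{\mathcal D}(j);X\}-s(u,P;X)+s(u,P;X^{\rm obs}).$$
The sum is the score that $\mathcal D$ would receive if every row were observational. By Lemma 1 for the family $\{\emptyset\}$, it is the same for $\mathcal D_0$ and cancels from the Bayes factor. Let $R$ and $R_{\rm obs}$ be the matrices of Lemma 2 for the pooled and the observational data. Then (4) gives
$$\boxed{\,2\log\mathrm{BF}=n\,h(R)-n_{\rm obs}\,h(R_{\rm obs})+(|P_0|-|P|)\log\alpha_n+O(1).\,}\tag{5}$$

This determines the Bayes factor to within a bounded factor at all sample sizes, and it does not use faithfulness. Its population counterpart is
$$\psi(t)=h(\Sigma_t)-t\,h(\Sigma),\qquad\Sigma_t=t\Sigma+(1-t)\tilde\Sigma\qquad(0\le t\le1).$$
Assumption 1 is in force for the rest of this section.

**Lemma 3.** *Either $P\not\subseteq P_0$ and $\psi(0)<0$, or $P\subsetneq P_0$ and $h(\Sigma)>0$. In both cases $\psi$ is convex, $\psi<0$ on $(0,1)$, and $\psi'(1)>0$.*

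*Proof.* Suppose that $P=P_0$. Deleting the edges into $u$ then leaves equal skeletons. In either graph, the v-structures it creates are the triples $i\to j\leftarrow u$ with $i\in P$ and $j\notin P$ a common neighbour of $i$ and $u$. Thus $\mathcal D\in[\mathcal D_0]_{\mathcal I}$, which we excluded.

If $P\not\subseteq P_0$, then $P$ contains a true child $v$ of $u$, and $\tilde\Sigma_{vu}\ne0$ by faithfulness. Since $\tilde\Sigma_{P_0u}=0$, we get $\tilde\Sigma_{u|P}<\tilde\Sigma_{uu}=\tilde\Sigma_{u|P_0}$, that is, $\psi(0)<0$. If $P\subsetneq P_0$, faithfulness gives $h(\Sigma)>0$. In this case, on compact sets of positive definite matrices,
$$0\le h(M)\le\log(M_{uu}/M_{u|P_0})=O(\|M_{P_0u}\|^2),\tag{6}$$
so $\psi(t)=-t\,h(\Sigma)+O(t^2)$. Either way, $\psi(t)<0$ for small $t>0$.

Lemma 1, for the family $\{\emptyset\}$ and $\phi_j(B)=\log|M_B|$, gives
$$h(M)=\sum_{j\ne u}\big\{\log M_{j|\mathrm{pa}_{\mathcal D_0}(j)}-\log M_{j|\mathrm{pa}_{\mathcal D}(j)}\big\}.$$
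Take $M=\Sigma_t$. The first residual variance equals $\sigma_j^2$ for all $t$, because $\Sigma$ and $\tilde\Sigma$ share the regression of $j\neq u$ on its true parents. The second is positive and concave in $t$. Hence $\psi$ is convex. As $\psi(1)=0$ and $\psi(t)<0$ for small $t>0$, the remaining claims follow. □

Each regime can now be read from (5). Let $Q$ be the sample second-moment matrix of the interventional rows, so that $R=\alpha_nR_{\rm obs}+(1-\alpha_n)Q$.

**Proposition 2.** (Observationally dominant setting) *Let $\alpha_n\to1$. If $n_{\rm int}\to\infty$, then almost surely*
$$\mathrm{BF}=\exp\big[-\tfrac12n_{\rm int}\{\psi'(1)+o(1)\}\big]\to0.$$
*If $n_{\rm int}$ is bounded, then $\log\mathrm{BF}=O(1)$.*

*Proof.* We have $n(R-R_{\rm obs})=n_{\rm int}(Q-R_{\rm obs})$. By (5) and the mean value theorem,
$$2\log\mathrm{BF}=n_{\rm int}\big\{h'(M)[Q-R_{\rm obs}]+h(R_{\rm obs})\big\}+O(1)$$
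for some $M$ between $R$ and $R_{\rm obs}$, both of which tend to $\Sigma$. The expression in braces is bounded. If $n_{\rm int}\to\infty$, it tends to $h'(\Sigma)[\tilde\Sigma-\Sigma]+h(\Sigma)=-\psi'(1)$. □

Thus the interventional sample may grow arbitrarily slowly. When it dominates instead, the rate depends on whether $\mathcal D$ turns a true child of $u$ into a parent.

**Proposition 3.** (Interventionally dominant setting) *Let $\alpha_n\to0$, with $n_{\rm obs}$ bounded or divergent. If $P\not\subseteq P_0$, then almost surely*
$$\mathrm{BF}=\exp\big[\tfrac12n\{\psi(0)+o(1)\}\big]\to0.$$
*If $P\subsetneq P_0$, then in probability*
$$\mathrm{BF}=\alpha_n^{(|P_0|-|P|)/2}\exp\big[-\tfrac12n_{\rm obs}\{h(\Sigma)+o(1)\}+O_p(1)\big]\to0.$$

*Proof.* Here $R\to\tilde\Sigma$ and $h(R_{\rm obs})=O(1)$, so dividing (5) by $n$ proves the first claim. For the second, the entries of $Q_{P_0u}$ are averages of products of two independent centred variables with finite variance. Hence $R_{P_0u}=O(\alpha_n)+O_p(n^{-1/2})$, and (6) gives
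$$n\,h(R)=O(\alpha_nn_{\rm obs})+O_p(1).$$
Substitute this in (5). If $n_{\rm obs}\to\infty$, then $h(R_{\rm obs})\to h(\Sigma)$. If $n_{\rm obs}$ is bounded, the terms proportional to it are absorbed in $O_p(1)$. □

In the second case a single observational row already gives the polynomial rate $n^{-(|P_0|-|P|)/2}$. The intermediate regime needs no distinction of cases.

**Proposition 4.** (Balanced setting) *If $\alpha_n\to\alpha\in(0,1)$, then almost surely*
$$\mathrm{BF}=\exp\big[\tfrac12n\{\psi(\alpha)+o(1)\}\big]\to0.$$

*Proof.* Divide (5) by $n$ and use $R\to\Sigma_\alpha$ and $R_{\rm obs}\to\Sigma$. □

We finally drop the restrictions on the competitor and on the targets.

**Proposition 5.** (Posterior ratio consistency) *Let $\mathcal I$ be any conservative family, and let $\min_kn_k\to\infty$. Then $\mathrm{BF}\to0$ in probability for every $\mathcal D\notin[\mathcal D_0]_{\mathcal I}$. Consequently $p([\mathcal D_0]_{\mathcal I}\mid X)\to1$ in probability.*

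*Proof.* See the Supplementary material below. □

## 5. Comparison with the original statement

### 5·1. *The exponents*

Nothing in this section is needed for the proofs. In the setting of Propositions 2–4, put $F=P\cup\{u\}$, $F_0=P_0\cup\{u\}$, $A_B=\Sigma_B^{-1}\tilde\Sigma_B$ and $g_B(t)=\log|t\,\mathrm{Id}+(1-t)A_B|$. The intervention leaves the law of the true parents unchanged, so $g_{P_0}=0$ and
$$\psi(t)=(1-t)h(\Sigma)+g_F(t)-g_{F_0}(t)-g_P(t).$$

The products over reversals in Castelletti & Peluso (2024) telescope, and their bounds become $\mathrm{BF}=O_p(e^{\rho_n/2})$ with $\rho_n$ as below. In the balanced case we read their product over extreme eigenvalues as a determinant. The last column is what must be added to $\rho_n$ to obtain our leading terms; the first row uses $g_B'(1)=|B|-\operatorname{tr}A_B$.

| Limit of $\alpha_n$ | $\rho_n$ | Correction |
|---|---|---|
| $1$ | $n_{\rm int}\{h(\Sigma)+\operatorname{tr}A_F-\operatorname{tr}A_{F_0}\}$ | $n_{\rm int}(\lvert P_0\rvert-\operatorname{tr}A_P)$ |
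| $0$ | $(\lvert P_0\rvert-\lvert P\rvert)\log\alpha_n+n_{\rm int}h(\Sigma)+n\{g_F(0)-g_{F_0}(0)\}$ | $-n\,g_P(0)$ |
| $\alpha\in(0,1)$ | $n\{(1-\alpha)h(\Sigma)+g_F(\alpha)-g_{F_0}(\alpha)\}$ | $-n\,g_P(\alpha)$ |

If $P\subset P_0$, as in their simulations, the last two corrections vanish and we recover their exponents. For two nodes with the cause as target, $-\psi(\alpha)/2$ agrees with equation (8) of Lungu et al. (2026), with the intervention variance replacing their squared intervention level.

### 5·2. *Counterexamples*

In each example the errors are standard normal and the intervention law is $\mathcal N(0,\delta)$. The first three have two nodes and satisfy Assumption 1, and $\mathcal D$ reverses the only edge.

*Example* 1. Let $X_v=\varepsilon_v$ and $X_u=X_v+\varepsilon_u$, with $\alpha_n\to1$ and $n_{\rm int}\to\infty$. Then $\rho_n=n_{\rm int}(\log2-2-\delta/2)$, whereas $-\psi'(1)=\log2-1-\delta/2$. The Bayes factor exceeds the original bound by the factor $\exp\{n_{\rm int}/2+o(n_{\rm int})\}$.

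*Example* 2. Let $X_u=\varepsilon_u$ and $X_v=X_u+\varepsilon_v$, with $\alpha_n\to0$. The original bound is $2^{-n/2+o(n)}$, whereas $\mathrm{BF}=(1+\delta)^{-n/2+o(n)}$. The bound fails for every $\delta<1$.

*Example* 3. In the model of Example 2, take $\delta=1$ and $n_{\rm obs}=n_{\rm int}$. Every $A_B$ is an identity matrix, and $\rho_n=nh(\Sigma)/2$ is the correct leading term. However, Taylor expansion of (5) gives
$$2\log\mathrm{BF}-\rho_n=\tfrac12n\,h'(\Sigma)[Q-\Sigma]+O_p(1).$$
Here $h$ is the logarithm of one minus the squared correlation, so $h'(\Sigma)\ne0$. After division by $n^{1/2}$, the right side has a nondegenerate centred normal limit. Thus $\mathrm{BF}$ is not $O_p(e^{\rho_n/2})$, and the remainder in the exponent of Proposition 4 cannot be omitted.

*Example* 4. Let $X_u=\varepsilon_u$, $X_w=X_u+\varepsilon_w$ and $X_v=X_w-X_u+\varepsilon_v$. All edge coefficients are nonzero, but $X_u$ and $X_v$ are independent in both experiments, so faithfulness fails. The complete DAG with order $v,u,w$ lies in $[\mathcal D_0]\setminus[\mathcal D_0]_{\mathcal I}$ and has $P=\{v\}$, while $P_0=\emptyset$. Since $h(M)=O(M_{uv}^2)$, (5) gives $2\log\mathrm{BF}=-\log\alpha_n+O_p(1)$. Consistency fails in all three regimes.

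## 6. Discussion

The proof is short because Lemma 1 holds for arbitrary set functions. It applies to the pooled sample, although that sample is not identically distributed, and it applies again to mixtures of the two covariance matrices. The first use isolates the target, and the second reveals the convexity.

Outside $[\mathcal D_0]$, the conclusions of Propositions 2–4 cannot hold in general. Adding an edge to $\mathcal D_0$ cannot increase a residual variance, so by (4) the Bayes factor decays no faster than $n^{-1/2}$. Deleting an edge into $u$ gives a Bayes factor that depends only on the observational rows, so Proposition 5 needs $n_{\rm obs}\to\infty$.

We have kept $q$ fixed, as in the main theorem of Castelletti & Peluso (2024). Their supplementary result for a growing number of nodes is not addressed.

## Supplementary material

### S1. *An identifiability lemma*

We use a standard fact.

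**(F)** If $M$ is faithful to $\mathcal G_0$ and Markov to $\mathcal G$, every adjacency of $\mathcal G_0$ is one of $\mathcal G$. If the skeletons coincide, the graphs are Markov equivalent.

Indeed, two nodes that are non-adjacent in $\mathcal G$ are d-separated there by some set, which must also separate them in $\mathcal G_0$. In either graph, a common neighbour forms a v-structure with them exactly when it lies outside that set.

Call a matrix $W$ *adapted* to $\mathcal D$ if it has positive diagonal and each column $w_j$ is supported on $\mathrm{fa}_{\mathcal D}(j)$. Such a matrix is triangular in a topological order. With $e_j$ the coordinate vectors, the matrix $W_0$ with columns $(e_j-\sum_i\beta_{ij}e_i)/\sigma_j$ is adapted to $\mathcal D_0$.

Let $W[k,M]$ be $W$ with column $j$ replaced by $M_{jj}^{-1/2}e_j$ for each $j\in I_k$. We measure the fit to experiment $k$ by Stein's loss,
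$$\Delta_k(W,M)=d\big(W[k,M]^\top M\,W[k,M]\big),\qquad d(A)=\operatorname{tr}A-\log|A|-q.$$
On positive definite matrices, $d\ge0$, and $d(A)\to0$ forces $A\to\mathrm{Id}$. Near the identity, $d(A)=O(\|A-\mathrm{Id}\|^2)$. By (1), $\Delta_k(W_0,\Sigma^{(k)})=0$.

**Lemma S1.** *Suppose that every adjacency of $\mathcal D$ is one of $\mathcal D_0$, and that some $W$ adapted to $\mathcal D$ has $\Delta_k(W,\Sigma^{(k)})=0$ for all $k$. Then $\mathcal D\in[\mathcal D_0]_{\mathcal I}$.*

*Proof.* Write $W^{(k)}=W[k,\Sigma^{(k)}]$, and likewise for $W_0$. Both $W^{(k)}W^{(k)\top}$ and $W_0^{(k)}W_0^{(k)\top}$ equal $(\Sigma^{(k)})^{-1}$. In particular, $\Sigma^{(k)}$ is Markov to $\mathcal D^{I_k}$. It suffices to show that $\tau(i)=\tau(j)$ whenever $i\to j$ in $\mathcal D$ and $j\to i$ in $\mathcal D_0$. Every adjacency of $\mathcal D^{I_k}$ is then one of $\mathcal D_0^{I_k}$, and (F) applies.

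Let $G_k$ be the diagonal indicator matrix of $V\setminus I_k$, and put $Z=W^{-1}W_0$. Cancelling the common intervened columns gives $WG_kW^\top=W_0G_kW_0^\top$, or $ZG_kZ^\top=G_k$. The sum $G=\sum_kG_k$ is invertible and satisfies the same equation, so $Z$ commutes with each $G_kG^{-1}$. The diagonal of $G_kG^{-1}$ vanishes exactly on $I_k$, so $Z_{rs}=0$ unless $\tau(r)=\tau(s)$.

Fix $k\in\tau(i)$. By the last paragraph, the columns of $W^{(k)}$ and of $W_0^{(k)}$ of any given type $\tau$ span the same space $H_\tau$. These spaces are mutually orthogonal for the inner product $x^\top\Sigma^{(k)}y$.

Let $C$ be the union of the proper ancestors of $i$ in $\mathcal D$ and those of $j$ in $\mathcal D_0$. It contains neither $i$ nor $j$. By triangularity, the coordinate space $\mathbb R^C$ is spanned by the corresponding columns of $W^{(k)}$ and $W_0^{(k)}$. Each of these lies in some $H_\tau$, so orthogonal projection onto $\mathbb R^C$ maps every $H_\tau$ into itself.

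Modulo $\mathbb R^C$, $e_i$ is a multiple of column $i$ of $W^{(k)}$, and $e_j$ is a multiple of column $j$ of $W_0^{(k)}$. Their residuals after projection therefore lie in $H_{\tau(i)}$ and $H_{\tau(j)}$. The inner product of these residuals is the partial covariance of $X_i$ and $X_j$ given $X_C$. It is nonzero by faithfulness, since $j\to i$ in $\mathcal D_0^{I_k}$. Hence $\tau(i)=\tau(j)$. □

### S2. *Proof of Proposition 5*

Let $Q_k$ be the sample second-moment matrix of experiment $k$, and work on the almost sure event that $Q_k\to\Sigma^{(k)}$ for all $k$. Put $N_j=\sum_{k\in\tau(j)}n_k$ and $R^j=(U+\sum_{k\in\tau(j)}n_kQ_k)/N_j$. By (3) and (4), $-2\log\mathrm{BF}=T+\Pi+O(1)$, where
$$T=\sum_jN_j\log\frac{R^j_{j|\mathrm{pa}_{\mathcal D}(j)}}{R^j_{j|\mathrm{pa}_{\mathcal D_0}(j)}},\qquad\Pi=\sum_{i\to j\text{ in }\mathcal D}\log N_j-\sum_{i\to j\text{ in }\mathcal D_0}\log N_j.$$

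*The fit term.* Minimizing first over the direction and then over the scale of each column gives
$$\sum_jN_j\big\{1+\log R^j_{j|\mathrm{pa}_{\mathcal D}(j)}\big\}=\min_W\Big\{\operatorname{tr}(W^\top UW)+\sum_kn_k\sum_{j\notin I_k}(w_j^\top Q_kw_j-2\log W_{jj})\Big\},$$
where $W$ ranges over matrices adapted to $\mathcal D$. By triangularity, the inner sum differs from $\Delta_k(W,Q_k)$ by a quantity that involves neither $W$ nor $\mathcal D$. Let $\hat W$ be the minimizer and put $\hat\Delta_k=\Delta_k(\hat W,Q_k)$. Using $W_0$ as a candidate in the corresponding minimum for $\mathcal D_0$, we obtain
$$T\ge\sum_kn_k\{\hat\Delta_k-\Delta_k(W_0,Q_k)\}-O(1).$$

The argument of $d$ in $\Delta_k(W_0,Q_k)$ is the sample second-moment matrix of the standardized noise variables. Its intervened diagonal entries are exactly one. The central limit theorem applies to all other entries, so the matrix is $\mathrm{Id}+O_p(n_k^{-1/2})$. Therefore
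$$T\ge\sum_kn_k\hat\Delta_k-O_p(1).\tag{S1}$$

*The penalty term.* Let $\mathcal B$ be the set of $k$ for which $\Sigma^{(k)}$ is not Markov to $\mathcal D^{I_k}$. Let $\nu$ count the adjacencies of $\mathcal D$ that are absent from $\mathcal D_0$.

For each edge $i\to j$ of $\mathcal D_0$, choose $k\in\tau(j)$ with $n_k$ largest, so that $N_j\le Kn_k$. If $k\notin\mathcal B$, then by (F) the same pair is joined in $\mathcal D^{I_k}$, by an edge whose head $j'$ has $N_{j'}\ge n_k$. These two edges together contribute at least $-\log K$ to $\Pi$. If $k\in\mathcal B$, the edge of $\mathcal D_0$ contributes at least $-\log(Kn_k)$. Together with (S1), this gives
$$-2\log\mathrm{BF}\ge\sum_kn_k\hat\Delta_k-q^2\sum_{k\in\mathcal B}\log n_k+\nu\log\min_kn_k-O_p(1).\tag{S2}$$

*Divergence.* Suppose that $\hat\Delta_k\to0$ along a subsequence. Along it, $\hat W[k,Q_k]$ is bounded, and each limit point $W'$ satisfies $W'^\top\Sigma^{(k)}W'=\mathrm{Id}$. Thus $W'$ is invertible, hence adapted to $\mathcal D^{I_k}$, and $k\notin\mathcal B$. It follows that $\liminf\hat\Delta_k>0$ for each $k\in\mathcal B$. The right side of (S2) therefore diverges if $\mathcal B\ne\emptyset$ or $\nu>0$.

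In the remaining case, suppose that all the $\hat\Delta_k$ tend to zero along a common subsequence. Since $\mathcal I$ is conservative, every column of $\hat W$ occurs in some $\hat W[k,Q_k]$. So $\hat W$ has a limit point $W$ adapted to $\mathcal D$, with $\Delta_k(W,\Sigma^{(k)})=0$ for all $k$. Lemma S1 gives $\mathcal D\in[\mathcal D_0]_{\mathcal I}$, a contradiction. Hence $\liminf\max_k\hat\Delta_k>0$, and the right side of (S2) again diverges.

The statement about the posterior follows because there are finitely many DAGs. □
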